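# The Limits of Set Regularity in Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the regularity of individual sets can be relaxed before subtransversality stops implying local linear convergence of alternating projections in a Euclidean space. Regularity is measured by the *spread* of a set at a point, the limiting angular radius of its sets of nearest points. For spreads at most $\alpha,\beta<\pi/4$ we find the exact threshold for the one-sided subtransversality constant of Kruger, Luke and Thao. Above the threshold, the method converges locally linearly. At the threshold, if $\alpha+\beta>0$, examples in $\mathbb R^3$ built from logarithmic spirals make it stall arbitrarily near the reference point. The threshold is asymptotic to $2m\log(1/m)$ as $m=\alpha+\beta\to0$. We also show that a closed set admits a local convergence guarantee, uniform over the convex partners with a given subtransversality constant, for every such constant if and only if its spread vanishes. This class contains the super-regular sets, but also curves that are nowhere Clarke regular and nowhere $(\varepsilon,\delta)$-subregular for any $\varepsilon<1$.

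**2020 Mathematics Subject Classification:** Primary 49J53, 65K10. Secondary 41A65, 65K05, 90C30.

## 1 Introduction

Local convergence theorems for projection methods usually rest on two hypotheses. One concerns the way the sets meet, and the other concerns the shape of each set. Kruger, Luke and Thao [10] organized both kinds. For the first kind they studied subtransversality and characterized it by a one-sided constant $\mathrm{sr}'$. They arranged the notions of the second kind in a cascade, which starts at convexity and ends at the Hölder regularity of Noll and Rondepierre [15].

Their article closes by asking for necessary conditions. Luke, Teboulle and Thao [13] later showed that subtransversality is necessary for several forms of linear convergence. Here we treat the other hypothesis: given subtransversality, how much regularity must the individual sets have?

A closed set is convex exactly when its projector is single-valued [3]. We therefore measure the radius of $P_A(x)$ relative to $d(x,A)$, and call the resulting angle the spread. Its sine is, up to absolute factors, the best $0$-Hölder parameter that works for all partner sets on a common neighborhood (Proposition 1). It thus quantifies the end of the cascade without reference to a second set.

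Section 2 recalls the relevant notions. Section 3 proves a sharp inequality between the normals and the chords of a set of small spread (Theorem 1). It also shows that a Dini condition marks the exact rate of decay of the spread that forces super-regularity (Theorem 2). Section 4 contains the two main results.

- **An exact threshold (Theorem 3).** For spreads at most $\alpha,\beta<\pi/4$, local linear convergence holds whenever $\mathrm{sr}'$ exceeds an explicit number $\kappa^*(\alpha,\beta)$. If $\alpha+\beta>0$, convergence can fail in $\mathbb R^3$ when $\mathrm{sr}'=\kappa^*(\alpha,\beta)$. For $\beta=0$ one of the sets can be a plane.
- **A lower bound for every set (Theorem 4).** Any closed set of positive spread stalls against segments that are arbitrarily near the reference point and uniformly subtransversal to it. Vanishing spread is necessary and sufficient for a guarantee that is uniform over convex partners.

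The uniformity matters. We do not claim that vanishing spread is necessary for convergence with one fixed partner.

### 1.1 Notation and basic definitions

Throughout, $A$ and $B$ are nonempty closed subsets of a Euclidean space $\mathbb E$. We write $d(x,A)$ for the distance, $P_A$ for the projector, and $N_A^{\rm prox}$ and $N_A$ for the proximal and limiting normal cones. Open and closed balls are $\mathbb B_\delta(x)$ and $\overline{\mathbb B}_\delta(x)$. The angle between nonzero vectors is $\angle(u,v)\in[0,\pi]$. We identify $\mathbb R^2$ with $\mathbb C$.

The radius of the smallest closed ball containing a compact set $S$ is $\operatorname{rad}S$. Jung's theorem [9] gives
$$\operatorname{rad}S\le \operatorname{diam}S/\sqrt2. \tag{1}$$
We often use the identity
$$\langle x-a,c-a\rangle=\tfrac12\|c-a\|^2\qquad\text{for } a,c\in P_A(x). \tag{2}$$

An *alternating sequence* starts at $b_0\in B$ and satisfies $a_k\in P_A(b_k)$ and $b_{k+1}\in P_B(a_k)$. Alternating projections *converge locally linearly* at $\bar x\in A\cap B$ if every such sequence starting near $\bar x$ converges R-linearly to a point of $A\cap B$.

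A *stalling pair* consists of points $a\ne b$ with $a\in P_A(b)$ and $b\in P_B(a)$. It is *strict* if both projections are unique. A sequence of stalling pairs converging to $\bar x$ rules out local convergence at $\bar x$.

## 2 Regularity notions and known convergence results

**Definition 1 (set regularities).** Let $\bar x\in A$.

1. [2, 7] $A$ is *$(\varepsilon,\delta)$-subregular at $\bar x$ relative to $S$* if $\langle v,y-a\rangle\le\varepsilon\|v\|\|y-a\|$ for all $a\in A\cap\mathbb B_\delta(\bar x)$, $v\in N^{\rm prox}_A(a)$ and $y\in S\cap\mathbb B_\delta(\bar x)$. The set $S$ is not mentioned when $S=\{\bar x\}$. The case $S=A$ is *$(\varepsilon,\delta)$-regularity*.
2. [11] $A$ is *super-regular* at $\bar x$ if, for every $\varepsilon>0$, one has $\langle x-a,c-a\rangle\le\varepsilon\|x-a\|\|c-a\|$ for all $x\in\mathbb E$ and $c\in A$ near $\bar x$ and all $a\in P_A(x)$.
3. $A$ is *Clarke regular* at $\bar x$ if $N_A(\bar x)$ equals the Fréchet normal cone.
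4. $A$ is *uniformly $\sigma$-Hölder regular* at $\bar x$ with parameter $\varepsilon>0$ if
$$\langle x-a,y-a\rangle\le\varepsilon\|x-a\|^{1+\sigma}\|y-a\|$$
for all $x$ near $\bar x$, all $a\in P_A(x)$, and all $y\in A$ with $\|y-x\|<(1+\varepsilon^2)\|x-a\|$.

The notion in [15], with constant $\varepsilon^2$, requires the last inequality only for $x\in B$ and $y\in P_B^{-1}(x)$. Item 4 imposes that requirement on a single neighborhood for all closed sets $B$, including singletons.

**Definition 2 (subtransversality).** For $\bar x\in A\cap B$, the constant $\mathrm{sr}'[A,B](\bar x)$ is the supremum of all $\kappa\ge0$ such that
$$\kappa\, d(x,A\cap B)\le d(x,B) \tag{3}$$
for all $x\in A$ near $\bar x$. By [10, Theorem 1(iii)], the pair is subtransversal at $\bar x$ exactly when this constant is positive.

Local linear convergence is known under each of the following assumptions:

- transversality, with one set super-regular [11];
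- subtransversality, with both sets $(\varepsilon,\delta)$-subregular relative to $A\cap B$ for small enough $\varepsilon$ [7], a result extended through elemental subregularity in [13, 14];
- intrinsic transversality [6];
- separable intersection and $0$-Hölder regularity, with compatible constants [15].

See also the account in [5]. The conditions on individual sets in these results either constrain all nearby proximal normals or refer to the partner set. The condition studied below does neither. Our proofs do not use these convergence theorems.

## 3 Regularity of individual sets

**Definition 3 (spread).** Put $\mathrm{sp}_A(x):=0$ for $x\in A$, and
$$\mathrm{sp}_A(x):=\arcsin\frac{\operatorname{rad}P_A(x)}{d(x,A)}\qquad\text{for }x\notin A.$$
The *spread of $A$ at* $\bar x\in A$ is $\mathrm{sp}[A](\bar x):=\limsup_{x\to\bar x}\mathrm{sp}_A(x)$.

This quantity comes from geometric inference. Off $A$, its cosine is the norm of Lieutier's generalized gradient of the distance function [12], which defines the $\mu$-reach of Chazal, Cohen-Steiner and Lieutier [4].

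### 3.1 The spiral inequality

Put $\Theta_0:=0$. For $0<\phi\le\pi/4$ and $r\ge0$, put
$$\Theta_\phi(r):=\begin{cases}\arcsin(r/2),& r\le2\sin\phi,\\[2pt] \phi+\tan\phi\,\log\dfrac r{2\sin\phi},& r\ge2\sin\phi.\end{cases}$$
The curve $p_\phi(r):=re^{i\Theta_\phi(r)}$ starts at $0$, follows the unit circle about $i$, and then continues as a logarithmic spiral. It is of class $C^1$, with tangent angle
$$\tau_\phi:=\Theta_\phi+\min\{\Theta_\phi,\phi\}.$$
Define also
$$D_\phi(r):=\bigl(1+r^2-2r\sin\min\{\Theta_\phi(r),\pi/2\}\bigr)^{1/2}.$$
Thus $D_\phi(r)=|p_\phi(r)-i|$ as long as $\Theta_\phi(r)\le\pi/2$.

**Lemma 1.** *The functions $\Theta_\phi(r)$ and $D_\phi(r)$ are jointly continuous on $[0,\pi/4]\times[0,\infty)$ and nondecreasing in $r$. One has $1\le D_\phi(r)\le\sqrt{1+r^2}$, with $D_\phi(r)=1$ for $r\le2\sin\phi$. If $\phi>0$, then $D_\phi(r)=r-1$ for large $r$. Moreover,*
$$r\sin\bigl(\tau_\phi(r)-\Theta_\phi(r)\bigr)\ge1-\cos\tau_\phi(r). \tag{4}$$

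*Proof.* Continuity at $\phi=0$ follows from $\phi\log\phi\to0$. The other claims are immediate for $\phi=0$, so let $\phi>0$. For $r\le2\sin\phi$, substitution gives $D_\phi=1$ and equality in (4).

For $r\ge2\sin\phi$, put $w(r):=r\cos\phi-\sin(\Theta_\phi(r)+\phi)$. Then $w(2\sin\phi)=0$ and
$$w'(r)\ge\cos\phi-\frac{\tan\phi}r\ge\cos\phi-\frac1{2\cos\phi}\ge0 .$$
Hence $w\ge0$. The derivative of $|p_\phi(r)-i|^2$ is $2w/\cos\phi$. The derivative of the left side of (4) minus its right side is $w\tan\phi/r$. Both are nonnegative.

Once $\Theta_\phi$ reaches $\pi/2$, we have $D_\phi(r)=|r-1|$. At that moment $D_\phi\ge1$ forces $r\ge2$, so $D_\phi$ continues to increase. ∎

The next lemma is a standard ascent property of distance functions; compare [12, 17]. We include a proof.

**Lemma 2.** *Let $0<\phi<\pi/2$ and $x\notin A$, and suppose that $\mathrm{sp}_A\le\phi$ on $\overline{\mathbb B}_\ell(x)$. There is a $1$-Lipschitz curve $\gamma:[0,\ell]\to\mathbb E$ with $\gamma(0)=x$ and $d(\gamma(s),A)\ge d(x,A)+s\cos\phi$.*

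*Proof.* Let $y\in\overline{\mathbb B}_\ell(x)\setminus A$, and let $z$ be the center of the smallest ball containing $P_A(y)$. For $a\in P_A(y)$ we have $\|z-a\|\le\|y-a\|\sin\phi$. Hence $z\neq y$, and $u:=(y-z)/\|y-z\|$ makes an angle at most $\phi$ with $y-a$.

For $t>0$ and $a_t\in P_A(y+tu)$,
$$d(y+tu,A)-d(y,A)\ge\|y+tu-a_t\|-\|y-a_t\|\ge t\Bigl\langle u,\frac{y-a_t}{\|y-a_t\|}\Bigr\rangle .$$
The cluster points of $a_t$ as $t\downarrow0$ lie in $P_A(y)$. So the lower derivative of $d(\cdot,A)$ at $y$ in the direction $u$ is at least $\cos\phi$.

Now let $\overline{\mathbb B}_h(y)\subset\overline{\mathbb B}_\ell(x)$ and $0<\mu<\cos\phi$. A maximizer of $d(\cdot,A)-\mu\|\cdot-y\|$ on $\overline{\mathbb B}_h(y)$ lies outside $A$. By the derivative bound, it is not an interior point of this ball. Letting $\mu\uparrow\cos\phi$ gives $y'$ with $\|y'-y\|=h$ and $d(y',A)\ge d(y,A)+h\cos\phi$.

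Iterate from $x$ with $h=\ell/N$ and interpolate linearly. The Arzelà–Ascoli theorem gives $\gamma$ as $N\to\infty$. ∎

Seen from a point of $A$, such a curve can turn only slowly.

**Lemma 3.** *Let $0<\phi<\pi/2$, $a\in A$, $0<\rho_0\le d(x,A)$ and $\rho_1\ge\rho_0$. Suppose that $\mathrm{sp}_A\le\phi$ on the closed ball about $x$ of radius $(\rho_1-\rho_0)/\cos\phi$. This ball contains a point $y$ with $d(y,A)\ge\rho_1$ and*
$$\angle(x-a,y-a)+\Bigl(\frac{\|y-a\|}{\rho_1}-1\Bigr)\cot\phi\le\Bigl(\frac{\|x-a\|}{\rho_0}-1\Bigr)\cot\phi+\tan\phi\,\log\frac{\rho_1}{\rho_0}. \tag{5}$$

*Proof.* Take $\gamma$ from Lemma 2 and let $y$ be its endpoint. Write $\gamma-a=Re$ with $R>0$ and $\|e\|=1$. Put $\rho(s):=\rho_0+s\cos\phi$ and $t:=R/\rho\ge1$. Almost everywhere $R'^2+R^2\|e'\|^2\le1$, and therefore
$$R'\cos\phi+R\|e'\|\sin\phi\le1 .$$
Insert $R\ge\rho$ and $R'=\rho t'+t\cos\phi\ge\rho t'+\cos\phi$ to get
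$$\|e'\|+t'\cot\phi\le\frac{\sin\phi}\rho=\tan\phi\,(\log\rho)' .$$
Integration gives (5). ∎

**Theorem 1 (spiral inequality).** *Let $0<\phi\le\pi/4$, let $a\ne c$ be points of $A$, and let $x\notin A$. Suppose that $\mathrm{sp}_A\le\phi$ on the closed ball about $x$ of radius $\|c-a\|/\sin2\phi$.*

(i) *If $0<\rho\le d(x,A)$ and $\|c-a\|\ge2\rho\sin\phi$, then*
$$\frac\pi2-\angle(x-a,c-a)\le\Theta_\phi\Bigl(\frac{\|c-a\|}\rho\Bigr)+\Bigl(\frac{\|x-a\|}\rho-1\Bigr)\cot\phi .$$

(ii) *If $a\in P_A(x)$, $d:=\|x-a\|$ and $r:=\|c-a\|/d$, then*
$$\frac\pi2-\angle(x-a,c-a)\le\Theta_\phi(r)\qquad\text{and}\qquad\|c-x\|\ge d\,D_\phi(r).$$

*Proof.* (i) Apply Lemma 3 with $\rho_0=\rho$ and $\rho_1=\|c-a\|/(2\sin\phi)$. Put
$$t:=\|y-a\|/\rho_1\ge1,\qquad\eta:=(t-1)\cot\phi,\qquad\chi:=\angle(y-a,c-a).$$
The inequality $\|y-c\|\ge\rho_1$ reads $t^2+4\sin^2\phi-4t\sin\phi\cos\chi\ge1$. Equivalently,
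$$\cos\chi-\sin\phi\le\frac{t-1}{\sin\phi}\Bigl(\frac14+\frac{1-4\sin^2\phi}{4t}\Bigr).$$
The bracket is at most $\max\{\frac14,\frac12-\sin^2\phi\}\le\frac12\cos^2\phi$. Hence $\cos\chi\le\sin\phi+\frac\eta2\cos\phi$.

If $\phi+\eta\le\pi/2$, concavity of the cosine on $[0,\pi/2]$ gives
$$\sin(\phi+\eta)-\sin\phi=\int_\phi^{\phi+\eta}\cos u\,du\ge\frac\eta2\cos\phi .$$
Thus $\pi/2-\chi\le\phi+\eta$. This also holds, trivially, if $\phi+\eta>\pi/2$. Combine it with (5) and the triangle inequality for angles.

(ii) For $r\ge2\sin\phi$, the first inequality is (i) with $\rho=d$. For $r\le2\sin\phi$, it restates $\|c-x\|\ge d$. The second inequality follows by the law of cosines. ∎

**Example 1 (equality).** Let $0\le\phi<\pi/4$, $r_0>0$ and $\Theta_\phi(r_0)\le\pi/4$. Along $\Gamma:=p_\phi([0,r_0])$ the tangent angle is nondecreasing and lies in $[0,\pi/2)$. So $\Gamma$ is the graph of a convex nondecreasing $C^1$ function. We claim that
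$$\mathrm{sp}_\Gamma\le\phi\quad\text{on all of }\mathbb R^2. \tag{6}$$

Let $x\notin\Gamma$ and $d:=d(x,\Gamma)$. Let $p=p_\phi(r)$ and $p'=p_\phi(r')$ be nearest points, with $r'<r$. The forward unit tangent $T$ at $p$ satisfies $\langle x-p,T\rangle\ge0$, because moving backward cannot decrease the distance to $x$.

By convexity, $\arg(p-p')$ lies between $\Theta_\phi(r)$ and $\tau_\phi(r)$. Hence $\angle(p-p',T)\le\phi$, and so $\angle(x-p,p-p')\le\pi/2+\phi$. By (2), $|p-p'|\le2d\sin\phi$.

Thus any two nearest points subtend at $x$ an angle at most $2\phi<\pi/2$. They all lie in one circular arc of angle $2\phi$ about $x$, which proves (6). For $x=i$, $a=0$ and any other $c\in\Gamma$, both inequalities in Theorem 1(ii) are equalities. △

### 3.2 Relations to other set regularities

**Proposition 1 (characterizations of small spread).** *Let $\bar x\in A$ and $\alpha:=\mathrm{sp}[A](\bar x)$.*

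(i) *If $A$ is $(\varepsilon,\delta)$-regular at $\bar x$, then $\sin\alpha\le\sqrt2\,\varepsilon$. If $A$ is super-regular at $\bar x$, then $\alpha=0$.*

(ii) *The infimum $\varepsilon_H$ of the parameters of uniform $0$-Hölder regularity at $\bar x$ satisfies $\sin\alpha/\sqrt2\le\varepsilon_H\le3\sin\alpha$.*

(iii) *One has $\alpha=0$ if and only if, for every $\varepsilon>0$,*
$$\|a-c\|^2+\|x-a\|^2\le(1+\varepsilon)\|x-c\|^2 \tag{7}$$
*for all $x\in\mathbb E$ and $c\in A$ near $\bar x$ and all $a\in P_A(x)$.*

*Proof.* Write $d=d(x,A)$. Applied to two nearest points, each regularity inequality gives $\operatorname{diam}P_A(x)\le2\varepsilon d$ by (2). With (1), this proves (i) and the lower bound in (ii).

Since $\varepsilon_H\le1$, for the upper bound we may take any $\phi>\alpha$ in $(0,\pi/4)$ with $\varepsilon:=3\sin\phi<1$. Suppose that Definition 1(4) fails at some $x$ close to $\bar x$. Then $e:=\cos\angle(x-a,y-a)>\varepsilon$, and $r:=\|y-a\|/d$ satisfies
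$$r^2-2re<2\varepsilon^2+\varepsilon^4<3e^2 .$$
Hence $r<3e$, and Theorem 1(ii) gives $e\le\Theta_\phi(3e)$. For $v:=e/\sin\phi>3$ this implies $v\cos\phi\le1+\log(3v/2)$. Since $\cos\phi>0.94$, that inequality is false for all $v\ge3$.

For (iii), taking $c\in P_A(x)$ in (7) gives $\operatorname{diam}P_A(x)\le\sqrt\varepsilon\,d$. Conversely, let $\alpha=0$ and $0<\phi\le\pi/6$. We may assume $d>0$ and $r:=\|c-a\|/d>0$. Then $\|x-c\|\ge d\max\{1,r/2\}$ and $\Theta_\phi(r)\le\Theta_\phi(1)+r\tan\phi$. Near $\bar x$, Theorem 1(ii) gives
$$2\langle x-a,c-a\rangle\le2d^2r\,\Theta_\phi(r)\le\bigl(4\Theta_\phi(1)+8\tan\phi\bigr)\|x-c\|^2 .$$
This is (7), with a constant that tends to $0$ as $\phi\to0$. ∎

Inequality (7) is pointwise almost firm nonexpansiveness of the projector in the sense of [14]. Part (iii) identifies the sets for which it holds with arbitrarily small violation. The next theorem shows that they need not be super-regular.

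**Theorem 2 (the Dini threshold).** *Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, with $\omega(0+)=0$.*

(i) *Suppose that $\int_0^1\omega(t)\,dt/t<\infty$ and that $\mathrm{sp}_A(x)\le\omega(d(x,A))$ for all $x\notin A$ near $\bar x\in A$. Then $A$ is super-regular at $\bar x$. In particular, uniform $\sigma$-Hölder regularity with $\sigma>0$ implies super-regularity.*

(ii) *Suppose that $\int_0^1\omega(t)\,dt/t=\infty$. There is a continuous function whose graph $A\subset\mathbb R^2$ satisfies $\mathrm{sp}_A(x)\le\omega(d(x,A))$ for all $x\notin A$, and $N_A(a)=\mathbb R^2$ for all $a\in A$. This set has zero spread everywhere. It is nowhere Clarke regular, and nowhere $(\varepsilon,\delta)$-subregular for any $\varepsilon<1$ and $\delta>0$.*

*Proof.* (i) Fix $\phi\in(0,\pi/4]$. Let $x\notin A$ and $c\in A$ be close to $\bar x$, let $a\in P_A(x)$ with $a\neq c$, and put $d:=\|x-a\|$. It suffices to prove
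$$\pi/2-\angle(x-a,c-a)\le3\phi. \tag{8}$$
If $\|c-a\|\le2d\sin\phi$, this follows from $\|c-x\|\ge d$.

Otherwise put $\rho_j:=2^jd$ and $\phi_j:=\omega(4\rho_j)$. Choose $n\ge0$ with $\rho_n\le\|c-a\|/(2\sin\phi)<2\rho_n$. When $x$ and $c$ are close enough to $\bar x$,
$$\sum_{j<n}\phi_j\le\frac1{\log2}\int_0^{4\rho_n}\frac{\omega(t)}t\,dt\le\phi .$$

Starting at $x_0=x$, apply Lemma 3 with the data $(\phi_j,\rho_j,\rho_{j+1})$ to obtain $x_{j+1}$. Inductively $\|x_j-a\|\le2\rho_j$. Indeed, the ball used at step $j$ has radius at most $\sqrt2\rho_j$, so it lies within $4\rho_j$ of $a$. In particular, $\mathrm{sp}_A\le\phi_j$ on that ball, as the lemma requires.

Put $u_j:=\|x_j-a\|/\rho_j-1\ge0$, so that $u_0=0$. For $j<n$, the numbers $\cot\phi_j$ are nonincreasing and at least $\cot\phi$, and $\tan\phi_j\log2\le\phi_j$. Summing (5) gives
$$\angle(x-a,x_n-a)+u_n\cot\phi\le\phi .$$
Theorem 1(i), applied at $x_n$ with $\rho=\rho_n$, gives
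$$\pi/2-\angle(x_n-a,c-a)\le2\phi+u_n\cot\phi .$$
These two inequalities imply (8). Finally, uniform $\sigma$-Hölder regularity gives $\mathrm{sp}_A(x)=O(d(x,A)^\sigma)$ by (1) and (2).

(ii) Put $\lambda_k:=\omega(2^{-k})/30$, so that $\sum_k\lambda_k=\infty$. Let $A$ be the graph of
$$f(t):=\sum_{k\ge0}\lambda_k2^{-k}\sin(2^kt).$$
For $h,d>0$, split the series according as $2^{-k}>d$ or $2^{-k}\le d$. Using $1-\cos u\le\min\{u^2/2,2\}$, we obtain
$$\Bigl|\frac{f(t+h)+f(t-h)}2-f(t)\Bigr|\le\sum_k\lambda_k2^{-k}(1-\cos2^kh)\le\frac h{30}\Bigl(\frac hd+4\omega(d)\Bigr). \tag{9}$$

Let two points of $P_A(x)$ be $2\ell>0$ apart, and let $d=d(x,A)$. The distance from their midpoint to $A$ is at least $d-\sqrt{d^2-\ell^2}\ge\ell^2/(2d)$. By (9), it is at most $\frac\ell{30}(\ell/d+4\omega(d))$. Hence $\ell\le\frac27d\,\omega(d)$, and (1) gives $\mathrm{sp}_A(x)\le\omega(d)$.

Next, as $h\downarrow0$,
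$$\frac{f(t+h)-f(t-h)}{2h}=\sum_k\lambda_k\cos(2^kt)\frac{\sin2^kh}{2^kh}=\sum_{2^kh\le1}\lambda_k\cos(2^kt)+O(1).$$
For integers $n$ and $j\ge0$, this tends to $+\infty$ at $t=2\pi n2^{-j}$. It tends to $-\infty$ at $t=2\pi(n+\frac13)2^{-j}$, where the cosines eventually equal $-\frac12$. Both families of points are dense.

Fix a slope $m$ and put $F(t):=f(t)-mt$. Every interval contains $t_1<t_2<t_3<t_4$ with $F(t_1)<F(t_2)$ and $F(t_3)>F(t_4)$, and hence contains a local maximizer of $F$. In the same way it contains a local minimizer. At these points $(-m,1)$ and $(m,-1)$, respectively, are proximal normals to $A$. Thus $N_A(a)=\mathbb R^2$ for all $a\in A$.

The Fréchet normal cone is the whole plane only at isolated points, so $A$ is nowhere Clarke regular. The subregularity inequality at $\bar x$ passes to limiting normals. It then fails for $v=\bar x-a$, where $a\ne\bar x$ is any nearby point of $A$. ∎

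**Remark 1 (historical remarks).** That small distortions can add up over many scales to a logarithmic rotation is familiar from the work of John [8] and Reifenberg [16]. Theorem 1 gives the exact form of this effect for projectors. The series $f$ is a classical example of a smooth function in the sense of Zygmund [18].

Borrelli, Follet and Thibert [1, Section 3] ask for a compact manifold that is not $C^1$ but has positive $\mu$-reach for every $\mu<1$. They attribute to Commaret a nonrectifiable example for each fixed $\mu$. The image $C$ of the graph of $f$ under $z\mapsto e^{iz}$ answers their question. It is a Jordan curve that is nowhere $C^1$. By (9) with $d=\sqrt h$, the midpoint of a chord of the graph of length $2\ell$ lies within $o(\ell)$ of the graph, uniformly. The smooth local diffeomorphism $e^{iz}$ preserves this property. The midpoint argument above then gives $\mathrm{sp}_C(x)\to0$ uniformly as $d(x,C)\to0$. △

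## 4 Regularity of pairs of sets

### 4.1 The exact threshold

**Definition 4 (threshold).** For $\alpha,\beta\in[0,\pi/4)$, put
$$r^*:=\inf\{r\ge0: D_\beta(D_\alpha(r))\le r\},\qquad\kappa^*(\alpha,\beta):=1/r^* .$$

Since $D_0(D_0(r))=\sqrt{r^2+2}$, we have $\kappa^*(0,0)=0$.

If $\alpha+\beta>0$, Lemma 1 shows that $1\le r^*<\infty$. With $s^*:=D_\alpha(r^*)$, continuity gives $D_\beta(s^*)=r^*$. Let $\theta_1$ and $\theta_2$ be the angles $\Theta_\alpha(r^*)$ and $\Theta_\beta(s^*)$, truncated at $\pi/2$. Squaring the two equations and combining them gives
$$r^*\sin\theta_1+s^*\sin\theta_2=1,\qquad r^*\cos\theta_1=s^*\cos\theta_2. \tag{10}$$
Since $s^*\ge1$, we also have $\sin\theta_1\le r^*/2$. Together with $\sin\theta_1\le1/r^*$, this gives $\theta_1\le\pi/4$. Likewise $\theta_2\le\pi/4$. So no truncation occurs, and (10) says that
$$p_\alpha(r^*)=i+\overline{p_\beta(s^*)}. \tag{11}$$
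Geometrically, two spirals leave the ends of a unit segment and bend toward each other. They meet at distance $r^*$ from the start of the first one.

We first prove convergence with constants that do not depend on the sets.

**Lemma 4.** *Let $\alpha,\beta\in(0,\pi/4)$ and $\kappa>0$ satisfy*
$$D_\beta(D_\alpha(r))>r\qquad\text{for all }r\in[0,1/\kappa]. \tag{12}$$
*There are $\lambda,q\in(0,1)$, depending only on $\alpha,\beta,\kappa$, with the following property. Suppose that $\bar x\in A\cap B$, that $\mathrm{sp}_A\le\alpha$ and $\mathrm{sp}_B\le\beta$ on $\mathbb B_\delta(\bar x)$, and that (3) holds on $A\cap\mathbb B_\delta(\bar x)$. Then every alternating sequence starting in $\mathbb B_{\lambda\delta}(\bar x)$ converges R-linearly, with rate $q$, to a point of $A\cap B$.*

*Proof.* For $\eta,s\ge0$, let $G_\eta(s)$ be the smaller of the two numbers
$$\frac{D_\beta(s)}{1+\eta},\qquad\Bigl(1+s^2-2s\sin\min\bigl\{\Theta_\beta((1+\eta)s)+\eta\cot\beta,\tfrac\pi2\bigr\}\Bigr)^{1/2}.$$
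This function is jointly continuous, and $G_0=D_\beta$. By (12) and the monotonicity of $D_\beta$, we have $G_0(s)>r$ on the compact set
$$K:=\{(r,s):0\le r\le1/\kappa,\ D_\alpha(r)\le s\le r+1\}.$$
Choose $\eta_0>0$ such that $G_\eta(s)>r$ on $K$ for all $\eta\le\eta_0$. Put
$$q:=\frac1{1+\eta_0},\qquad L:=2+\frac3{\sin(2\min\{\alpha,\beta\})}.$$

Let $b\in B$ with $L\|b-\bar x\|<\delta$, and let $a\in P_A(b)$. Put $d:=\|a-b\|$ and $d^+:=d(a,B)\le d$. We claim that $d^+\le qd$.

Assume $d^+>0$ and take $c\in P_{A\cap B}(a)$. Both $\|a-\bar x\|$ and $\|c-a\|$ are at most $2\|b-\bar x\|$, and $\|c-b\|\le3\|b-\bar x\|$. So the balls needed below for Theorem 1 lie in $\mathbb B_\delta(\bar x)$. Put
$$r:=\|c-a\|/d,\qquad s:=\|c-b\|/d,\qquad\eta:=d/d^+-1 .$$
By (3), $r\le1/\kappa$. Theorem 1(ii), applied to $A$ at the point $b$, gives $s\ge D_\alpha(r)$. Thus $(r,s)\in K$.

If $(1+\eta)s\le2\sin\beta$, then $D_\beta(s)=1$, and $c\in B$ gives $r\ge1/(1+\eta)$. Otherwise apply Theorem 1(i) to $B$, with $(a,b,c,d^+)$ in place of $(x,a,c,\rho)$. This gives
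$$\pi/2-\angle(a-b,c-b)\le\Theta_\beta((1+\eta)s)+\eta\cot\beta,$$
and we use the law of cosines. In both cases $r\ge G_\eta(s)$. Hence $\eta>\eta_0$, which proves the claim.

As long as the claim applies along an alternating sequence,
$$\|a_{k+1}-b_{k+1}\|\le\|a_k-b_{k+1}\|\le q\|a_k-b_k\|.$$
Summation gives $\|b_{k+1}-\bar x\|\le3\|b_0-\bar x\|/(1-q)$. With $\lambda:=(1-q)/(3L)$, induction shows that the claim applies at every step. The steps decrease geometrically, and the limit belongs to both sets. ∎

**Theorem 3 (exact threshold).** *Let $\alpha,\beta\in[0,\pi/4)$ and $\kappa^*:=\kappa^*(\alpha,\beta)$.*

(i) *Let $\bar x\in A\cap B$, $\mathrm{sp}[A](\bar x)\le\alpha$ and $\mathrm{sp}[B](\bar x)\le\beta$. If $\mathrm{sr}'[A,B](\bar x)>\kappa^*$, then alternating projections converge locally linearly at $\bar x$.*

(ii) *Let $\alpha+\beta>0$. There are closed sets $A,B\subset\mathbb R^3$ with $0\in A\cap B$,*
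$$\mathrm{sp}[A](0)\le\alpha,\qquad\mathrm{sp}[B](0)\le\beta,\qquad\mathrm{sr}'[A,B](0)=\kappa^*,$$
*and with stalling pairs converging to $0$. For any $\kappa<\kappa^*$, the pairs can be made strict if the equality is replaced by $\mathrm{sr}'[A,B](0)>\kappa$. If $\beta=0$, then $B$ can be a plane in both versions.*

(iii) *As $m:=\alpha+\beta\downarrow0$, one has $\kappa^*=(2+o(1))\,m\log(1/m)$.*

*Proof.* (i) Take $\kappa$ with $\kappa^*<\kappa<\mathrm{sr}'[A,B](\bar x)$. Then (12) holds. By Lemma 1 and compactness, it still holds after a small increase of both $\alpha$ and $\beta$. Apply Lemma 4.

(ii) *Step 1: two planar arcs.* By Example 1 and (11), the arcs $p_\alpha([0,r^*])$ and $p_\beta([0,s^*])$ are graphs of convex nondecreasing functions $f_\alpha$ and $f_\beta$ on a common interval $[0,X]$. Their sum increases strictly from $0$ to $1$. For $g\in(0,1]$, let $X_g$ be the point where the sum equals $g$, and put
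$$A_g:=\{\xi+if_\alpha(\xi):0\le\xi\le X_g\},\qquad B_g:=\{\xi+i(g-f_\beta(\xi)):0\le\xi\le X_g\}.$$
These arcs meet only at their common endpoint $c_g$. The number $\kappa_g:=g/|c_g|$ is continuous in $g$, and $\kappa_1=\kappa^*$. By (6), $\mathrm{sp}_{A_g}\le\alpha$ and $\mathrm{sp}_{B_g}\le\beta$ everywhere.

Since $D_\alpha\ge1$, the arc $A_g$ avoids $\mathbb B_1(i)$. Hence $0\in P_{A_g}(ig)$, and this projection is unique if $g<1$. The same argument applies to $B_g$ after the reflection $z\mapsto ig+\bar z$. So $(0,ig)$ is a stalling pair, and it is strict if $g<1$.

*Step 2: the planar constant.* Write $c=c_g$. We show that
$$|x-y|\ge\kappa_g|x-c|\qquad\text{for all }x\in A_g,\ y\in B_g. \tag{13}$$
Let $y=ig+\overline{p_\beta(s)}$ and $\tau=\tau_\beta(s)$. The upward unit normal to $B_g$ at $y$ is $n=(\sin\tau,\cos\tau)$. Concavity gives $\langle n,y-c\rangle\ge0$, and (4) gives
$$\langle n,y\rangle=g\cos\tau+s\sin(\tau-\Theta_\beta(s))\ge g\cos\tau+1-\cos\tau\ge g .$$

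Put $\mu:=|x-c|/|c|$. Both coordinates are nondecreasing along $A_g$, so $\mu\le1$. For $\hat x:=(1-\mu)c$ we obtain
$$|y-\hat x|\ge\langle n,y-\hat x\rangle=\mu\langle n,y\rangle+(1-\mu)\langle n,y-c\rangle\ge\mu g=\kappa_g|x-c| .$$

It remains to check that $|y-x|\ge|y-\hat x|$. The points $x$ and $\hat x$ are equally far from $c$, which settles the cases $x=c$ and $y=c$. Otherwise, convexity and monotonicity give
$$-\pi/2\le\arg(c-y)\le0\le\arg(c-\hat x)\le\arg(c-x)\le\pi/2 .$$
The law of cosines at $c$ completes the proof of (13). If $\beta=0$, then (13) also holds for all $y$ on the line containing $B_g$, because the projection of $A_g$ onto that line is $B_g$.

*Step 3: accumulation at a point.* Put $h(t):=0$ for $t\le0$, and
$$h(t):=\int_0^tu\max\{\sin(\log u),0\}\,du\qquad\text{for }t>0 .$$
Then $h(t)>0$ for $t>0$, and $0\le h'(t)\le|t|$. Define the fibers $A^t:=h(t)(A_g-c)$ and $B^t:=h(t)(B_g-c)$. If $\beta=0$, let every $B^t$ be the real axis instead. The sets
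$$A:=\{(z,t):z\in A^t\},\qquad B:=\{(z,t):z\in B^t\}$$
are closed in $\mathbb C\times\mathbb R$, and $A\cap B=\{0\}\times\mathbb R$. For some constant $M$, the Hausdorff distances between fibers satisfy
$$d_H(A^t,A^{t'}),\ d_H(B^t,B^{t'})\le M\delta|t-t'|\qquad\text{for }|t|,|t'|\le\delta. \tag{14}$$

Let $t_k:=e^{-(2k+1/2)\pi}$ for $k\ge0$. The function $h$ is constant on $[t_k/2,3t_k/2]$, and $h(t_k)<t_k/2$. So $A$ and $B$ coincide with cylinders within distance $gh(t_k)$ of the points
$$a_k:=(-h(t_k)c,\,t_k),\qquad b_k:=(h(t_k)(ig-c),\,t_k).$$
By Step 1, these are stalling pairs, strict if $g<1$, and they converge to $0$. Since $d(a_k,B)=\kappa_g\,d(a_k,A\cap B)$, we have $\mathrm{sr}'[A,B](0)\le\kappa_g$.

Conversely, let $x=(z,t)\in A$ and $y=(z',t')\in B$ lie in $\mathbb B_\delta(0)$. By (13) and (14),
$$\kappa_g\,d(x,A\cap B)=\kappa_g|z|\le d(z,B^t)\le|z-z'|+M\delta|t-t'|\le(1+M\delta)\|x-y\| .$$
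If $x\in\mathbb B_{\delta/2}(0)$, we can take $y\in P_B(x)$. Letting $\delta\downarrow0$ gives $\mathrm{sr}'[A,B](0)=\kappa_g$.

*Step 4: the spreads.* Take $x_j=(z_j,t_j')\to0$ outside $A$ such that $\mathrm{sp}_A(x_j)\to\mathrm{sp}[A](0)$. Put $d_j:=d(x_j,A)$ and $Y_j:=(A^{t_j'}-z_j)/d_j$. By (14), the sets $(A-x_j)/d_j$ and $Y_j\times\mathbb R$ are within $o(1)$ of each other on bounded sets. Along a subsequence, $Y_j$ therefore converges in the Painlevé–Kuratowski sense to a set $Y$ with $d(0,Y)=1$.

Every cluster point of points of $(P_A(x_j)-x_j)/d_j$ has norm $1$ and lies in $Y\times\mathbb R$. It therefore lies in $P_Y(0)\times\{0\}$. Hence
$$\sin\mathrm{sp}[A](0)\le\operatorname{rad}P_Y(0).$$

Each $Y_j$ is a translate of $A_g$ scaled by $h(t_j')/d_j$. We may assume that these factors converge in $[0,\infty]$. If the limit is $0$, then $Y$ is a point. If it is finite and positive, then $Y$ is similar to $A_g$. If it is infinite, then $Y$ is a line or a half-line, because $A_g$ is a compact embedded $C^1$ arc. In every case $\operatorname{rad}P_Y(0)\le\sin\alpha$.

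The same argument gives $\mathrm{sp}[B](0)\le\beta$ when $\beta>0$. When $\beta=0$, the set $B$ is a plane. Taking $g=1$, or $g<1$ close to $1$, proves (ii).

(iii) As $m\to0$, the function $D_\beta\circ D_\alpha$ tends to $\sqrt{r^2+2}$ locally uniformly, so $r^*\to\infty$. By (11), $|r^*-s^*|\le1$. Then (10) shows that $\theta_1,\theta_2\to0$ and
$$\frac1{r^*}\sim\theta_1+\theta_2\sim\alpha\log\frac{r^*}\alpha+\beta\log\frac{r^*}\beta=m\log\frac{r^*}m+O(m),$$
where a term with a zero coefficient is omitted. For $u:=\log(r^*/m)$ this says $ue^u\sim m^{-2}$. Hence $u\sim2\log(1/m)$ and $\kappa^*\sim mu$. ∎

### 4.2 Special case: convex partners

For $\beta=0$ and $0<\alpha<\pi/4$, equation (10) gives $\kappa^*(\alpha,0)=\sin\vartheta$, where $\vartheta$ is the unique solution in $(0,\pi/2]$ of
$$\vartheta=\alpha-\tan\alpha\,\log(2\sin\alpha\sin\vartheta).$$

**Remark 2 (the cost of Hölder regularity).** Suppose that $B$ is convex and that $A$ is $(\varepsilon,\delta)$-subregular relative to $A\cap B$. Then any $\kappa\in(\varepsilon,1]$ in (3) suffices for local linear convergence, by an elementary comparison of angles. In the notation of Lemma 4, the vectors $b-a$ and $c-a$ make angles at most $\arccos(d^+/d)$ and $\arccos\kappa$ with $P_B(a)-a$. They make an angle at least $\arccos\varepsilon$ with each other. Hence $d^+\le d\cos(\arccos\varepsilon-\arccos\kappa)$.

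For uniformly $0$-Hölder regular sets with parameter $\varepsilon$, no condition of the form $\kappa>C\varepsilon$ with an absolute constant $C$ suffices, even when $B$ is a plane. By Proposition 1(ii) and Theorem 3, the threshold for this class has the exact order $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. △

Theorem 3 concerns the worst set of a given spread. The next theorem applies to each individual set.

**Theorem 4 (necessity of vanishing spread).** *Let $\bar x\in A$ and $\alpha:=\mathrm{sp}[A](\bar x)$. The following statements are equivalent.*

(i) *$\alpha=0$.*

(ii) *For every $\kappa>0$ there are $\delta>0$ and $q\in(0,1)$ with the following property. If a closed convex set $B$ meets $A\cap\mathbb B_\delta(\bar x)$ and satisfies (3) on $A\cap\mathbb B_1(\bar x)$, then every alternating sequence starting in $\mathbb B_\delta(\bar x)$ converges R-linearly, with rate $q$, to a point of $A\cap B$.*

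(iii) *For every $\kappa>0$, some neighborhood of $\bar x$ contains no segment $B$ that meets $A$, satisfies (3) on all of $A$, and has a strict stalling pair with $A$.*

*Moreover, if $\alpha>0$, then the condition in (iii) fails for every positive*
$$\kappa<\frac{\sin\alpha}{\sqrt2+\sin\alpha}. \tag{15}$$

*Proof.* (i)⇒(ii). By Lemma 1, (12) holds with both angles equal to some small $\phi>0$. Let $\lambda$ and $q$ be given by Lemma 4. Choose $\delta_0\le\frac12$ such that $\mathrm{sp}_A\le\phi$ on $\mathbb B_{2\delta_0}(\bar x)$, and put $\delta:=\lambda\delta_0/2$. Convex sets have $\mathrm{sp}_B=0$. So Lemma 4 applies, with radius $\delta_0$, at any point of $A\cap B\cap\mathbb B_\delta(\bar x)$.

(ii)⇒(iii) is immediate. It remains to prove the last assertion, which also gives (iii)⇒(i).

Let (15) hold, so that $\eta_0:=\kappa/(1-\kappa)<\sin\alpha/\sqrt2$. By (1), there are points $x\notin A$ arbitrarily near $\bar x$, and $a,c\in P_A(x)$, with
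$$\eta:=\frac{\|a-c\|}{2d}>\eta_0,\qquad\text{where } d:=d(x,A).$$
For $t\in(0,1)$ with $t\le2\eta^2$, put
$$b:=a+t(x-a),\qquad B:=[b,c],\qquad\nu:=\frac{td}{\|b-c\|}.$$
The segment $B$ lies within $2\|x-\bar x\|$ of $\bar x$. Since $t<1$, we have $P_A(b)=\{a\}$. By (2),
$$\langle a-b,c-b\rangle=td^2(t-2\eta^2)\le0,$$
so $P_B(a)=\{b\}$. Thus $(a,b)$ is a strict stalling pair.

We can choose $t$ so that $\nu>\eta_0$. If $2\eta^2<1$, the choice $t=2\eta^2$ gives $\nu=\eta/\sqrt{1-\eta^2}$. Otherwise take $t$ close to $1$, so that $\nu$ is close to $1$.

Let $z=c+\mu(b-c)$ with $\mu\in[0,1]$. Then $\|z-x\|\le d-\mu td$, and hence
$$d(z,A)\ge\mu td=\nu\|z-c\| .$$
It follows that $A\cap B=\{c\}$. For all $y\in A$ and $z\in B$ we also get
$$\|y-c\|\le\|y-z\|+\|z-c\|\le(1+1/\nu)\|y-z\|\le\|y-z\|/\kappa .$$
This is (3) on all of $A$. ∎

**Remark 3 (relative regularity).** The radius $\delta$ in Theorem 4(ii) does not depend on $B$, and $B$ need not contain $\bar x$. The theorem therefore does not conflict with the relative notions in [10], which exploit a particular partner. For example, the union of the coordinate axes in $\mathbb R^2$ has spread $\pi/4$ at the origin, yet alternating projections with the diagonal converge linearly. By Theorem 4, this set still stalls against suitable uniformly subtransversal segments arbitrarily near the origin. △

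## 5 Conclusion

For guarantees that are uniform over subtransversal convex partners, the cascade of set regularities in [10] cannot be extended beyond its last member. That member, made uniform and required with arbitrarily small parameter, is both necessary and sufficient. It says that $\operatorname{diam}P_A(x)=o(d(x,A))$ as $x\to\bar x$, and it places no restriction on the limiting normal cones of the kind imposed by super-regularity. For spreads below $\pi/4$, the amount of subtransversality needed is determined exactly by two logarithmic spirals.

Two questions remain. Our examples with accumulating stalling pairs use three dimensions, and we do not know the corresponding threshold in the plane. We also do not know how to characterize the sets that are good for every subtransversal convex partner when the radius of convergence may depend on the partner.
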